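# Connected Feasible Sets of the Biaffine Matrix Inequality in Two Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which connected plane sets are feasible sets of a strict Biaffine Matrix Inequality (BMI) in two scalar variables, with no auxiliary variables. They are exactly the connected components $S$ of sets $\{f\neq0\}$, where the real polynomial $f$ has only real zeros on each horizontal and each vertical line that meets $S$. This is a BMI counterpart of the Helton–Vinnikov theorem on Linear Matrix Inequalities (LMIs), and it needs no smoothness assumption. If $f$ has degrees $d$ and $e$ in the two variables, real symmetric matrices of size at most $d+e+2$ suffice. For even $d=e$, size $d+e-2$ can be necessary. For nonsingular curves transversal to the axes, a topological criterion decides whether $f$ itself is the determinant of a biaffine matrix, of size equal to its degree in each variable, that is definite at the origin. The line test is not sufficient for disconnected sets, or in more than two variables.

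**Key words:** Bilinear matrix inequalities, determinantal representations, rigid convexity, real algebraic curves

## 1. Introduction

This paper concerns the shape of the feasible set of a Biaffine Matrix Inequality (BMI). Goh, Safonov and Papavassilopoulos [6] gave a branch and bound algorithm for minimizing the largest eigenvalue of a biaffine matrix function. They illustrated it with the contour plot of a problem in two scalar variables. The question asked here is which regions can appear in such a plot.

For real symmetric $m\times m$ matrices $F_{i,j}$, let

$$F(x,y):=F_{0,0}+xF_{1,0}+yF_{0,1}+xyF_{1,1},\qquad (x,y)\in\mathbf R^2. \tag{1}$$

Call $F$ a *biaffine matrix of size $m$*, and call

$$\mathcal S(F):=\{(x,y):F(x,y)<0\} \tag{2}$$

a *BMI set*. Here $A<0$ means that $A$ is negative definite. Since $F-\alpha I$ is biaffine too, the BMI sets are the strict sublevel sets of the largest eigenvalue functions $\Lambda(x,y):=\bar\lambda\{F(x,y)\}$. The *BMI Representation Problem* is to decide whether a given set has the form (2).

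Polynomials have real coefficients unless stated otherwise. A polynomial has *bidegree* $(d,e)$ if its degree is $d$ in $x$ and $e$ in $y$. A *component* is a connected component. A polynomial $f$ is *separately real-rooted on $S$* if, for every $(a,b)\in S$,

$$f(a,b)\ne0,\quad\text{and neither } f(\cdot,b)\text{ nor } f(a,\cdot)\text{ has a nonreal zero.} \tag{3}$$

Determinants of biaffine matrices are easily seen to satisfy (3) on the feasible set. The main result is that, for connected plane sets, there is no other obstruction.

- A nonempty connected $S\subset\mathbf R^2$ is a BMI set if and only if it is a component of $\{f\ne0\}$ for some $f$ that is separately real-rooted on $S$. Only a minimal $f$ needs to be tested (Theorem 5 and Corollary 6).
- Size at most $d+e+2$ then suffices, and for even $d=e$ this bound is sharp up to an additive constant (Theorem 7).
- Suppose $f$ has bidegree $(m,m)$ and $f(0,0)=1$, and its curve in $\mathbf P^1\times\mathbf P^1$ is nonsingular and meets each axis in $m$ distinct finite points. Then $f=\det(I+xA_1+yA_2+xyA_3)$ with real symmetric $m\times m$ matrices exactly when these points are real and the real curve visits the two axes alternately (Theorem 4).

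## 2. Modelling Motivation

Polynomial constraints can be made bilinear by introducing new variables for products. However, the worst-case cost of branch and bound grows exponentially with the number of variables [6, Section 6.1]. It is therefore useful to know when a constraint is a BMI in its original variables.

For LMIs, where $F_{1,1}=0$, the planar problem was solved by Helton and Vinnikov [8]. If $f$ has total degree $n$, $f(0,0)=1$, and $f$ has only real zeros on *every* line through the origin, then $f=\det(I+xA_1+yA_2)$ with real symmetric $n\times n$ matrices.

The BMI case differs in two ways. Only two directions are tested, so the set need not be convex and the curve need not consist of nested ovals. Also, the determinant must in general contain factors besides $f$. These factors will be horizontal and vertical lines, placed so that they miss $S$.

## 3. Preliminaries

The necessary condition comes first.

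**PROPOSITION 1.** *Let $S$ be a component of $\mathcal S(F)$, and let $X$ be its projection on the $x$-axis. Then $S$ is a component of $\{\det F\ne0\}$, the polynomial $\det F$ is separately real-rooted on $S$, and $S=\mathcal S(F)\cap(X\times\mathbf R)$.*

*Proof.* The inertia of $F$ is locally constant on $\{\det F\neq0\}$, which gives the first claim. For $(a,b)\in S$, a fixed congruence brings $F(a+\mu,b)$ to the form $-I+\mu\Delta$ with $\Delta$ real and diagonal. So its determinant has only real zeros, and the same holds for $F(a,b+\mu)$. Finally, a vertical line meets $\mathcal S(F)$ in an interval. If this interval meets $S$, it lies in $S$. ∎

Let $f$ be irreducible over $\mathbf C$, of bidegree $(d,e)$ with $d,e\ge1$. Let $C$ be the compact Riemann surface that desingularizes the curve $f=0$, and let $g$ be its genus. The coordinates $x$ and $y$ define meromorphic functions $\xi$ and $\eta$ on $C$, of degrees $e$ and $d$ respectively. For all but finitely many $b$, the function $\xi$ maps $\eta^{-1}(b)$ bijectively onto $d$ distinct zeros of $f(\cdot,b)$. The same holds with the variables exchanged.

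Complex conjugation induces an involution $P\mapsto\bar P$ of $C$. Its fixed set $C_{\mathbf R}$, the set of *real points*, is a finite union of disjoint circles. Functions, differentials and local coordinates are called *real* if they commute with conjugation.

Three classical facts will be used. The first two may be found in [5], and the third is due to Witt [12].

**F1.** A nonzero meromorphic differential has a divisor of degree $2g-2$, and its residues sum to zero. If $D=\bar D$ is a divisor, the real meromorphic functions $u$ with $\operatorname{div}u+D\ge0$, together with $0$, form a real vector space $L(D)$ of dimension at least $\deg D+1-g$.

**F2.** Every divisor of degree zero equals $2E'+\operatorname{div}\psi$ for some divisor $E'$ and some meromorphic function $\psi$.

**F3.** If $C_{\mathbf R}$ is cut at finitely many points and each piece is given a sign, then some real meromorphic function has these signs at all but finitely many points.

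The next lemma is standard in substance; compare [7, Corollary 3.5].

**LEMMA 2.** *Let $f$ be irreducible over $\mathbf R$, with $d,e\ge1$. Suppose that $f$ is separately real-rooted on a nonempty connected open set whose projections on the axes are $X$ and $Y$. Then $f$ is irreducible over $\mathbf C$. Every point of $\eta^{-1}(Y)$ is real, and $d\eta\ne0$ there. The same holds for $\xi^{-1}(X)$ and $d\xi$.*

*Proof.* For all but finitely many $b\in Y$, the polynomial $f(\cdot,b)$ is nonconstant and so has a real zero. If $f$ were reducible over $\mathbf C$, it would be a constant times $\phi\bar\phi$ with $\phi,\bar\phi$ coprime. Its real zeros would be common zeros of $\phi$ and $\bar\phi$, hence finite in number, a contradiction.

For all but finitely many $b\in Y$, the function $\xi$ is injective and real-valued on $\eta^{-1}(b)$, so this fibre consists of real points. Since $\eta$ is an open map, a nonreal point over $Y$ would give nonreal points over a whole subinterval of $Y$. A real critical point would do the same, because $\eta-b=\pm\tau^k$ there, with $k\ge2$ and $\tau$ a real local coordinate. Both are therefore impossible. The argument for $\xi$ is identical. ∎

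## 4. Determinantal Representations

### 4.1. A CONSTRUCTION FROM RESIDUES

The construction uses only the way in which the curve crosses the two axes.

**ASSUMPTION 1.** The polynomial $f$ is irreducible over $\mathbf C$, of bidegree $(d,e)$ with $d,e\ge1$, and $f(0,0)=1$. All zeros of $\xi$ and $\eta$ on $C$ are real and simple.

Let $Z_x$ be the set of the $d$ zeros of $\eta$, which lie over the $x$-axis. Let $Z_y$ be the set of the $e$ zeros of $\xi$. These sets are disjoint because $f(0,0)\neq0$. Their removal cuts $C_{\mathbf R}$ into $d+e$ open arcs and possibly some whole circles.

Call an arc *returning* if both its ends are in $Z_x$ or both are in $Z_y$. The two ends may coincide. Let $\kappa\le d+e$ be the number of returning arcs.

Choose one point on each returning arc. Let $Q^+$ consist of the points chosen on arcs with ends in $Z_y$, and $Q^-$ of those on arcs with ends in $Z_x$. Put $Q:=Q^+\cup Q^-$. The functions $s:=1/\xi$ and $t:=1/\eta$ are finite on $Q$. Define

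$$p_+(x):=\prod_{q\in Q^+}\bigl(1-x\,s(q)\bigr),\qquad p_-(y):=\prod_{q\in Q^-}\bigl(1-y\,t(q)\bigr). \tag{4}$$

**THEOREM 3.** *Under Assumption 1, for every choice of $Q$ there is a biaffine matrix $F$ of size $m=(d+e+\kappa)/2$ such that*

$$F(0,0)=-I,\qquad \det\bigl(-F(x,y)\bigr)=f(x,y)\,p_+(x)\,p_-(y). \tag{5}$$

*Proof.* One quadratic form will be written as a sum of $m$ squares in two ways. The first shows that its inverse is affine in $x$, and the second that its inverse is affine in $y$.

*Step 1: An orientation.* Orient each nonreturning arc from $Z_x$ to $Z_y$. On a returning arc with chosen point $q$, orient both halves away from $q$ if $q\in Q^+$, and towards $q$ if $q\in Q^-$. Orient the remaining circles arbitrarily.

The points of $Z_x\cup Q^+$ are now sources, and those of $Z_y\cup Q^-$ are sinks. Sources and sinks alternate around each circle, so

$$d+|Q^+|=e+|Q^-|=m.$$

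Let $Z$ be the divisor formed by these $2m$ points.

*Step 2: A differential.* Multiply $d\xi$ by a function from F3 to obtain a real differential $\omega$ that is positive for this orientation at all but finitely many real points. In a real local coordinate $\tau$ centred at a real point, write

$$\omega=(c\,\tau^k+\cdots)\,d\tau,\qquad c\neq0. \tag{6}$$

Then $k$ is odd exactly at the points of $Z$. Moreover, $c>0$ at the sources and $c<0$ at the sinks.

The divisor $\operatorname{div}\omega+Z$ is invariant under conjugation and has even coefficients at all real points. Hence it equals $E+\bar E$ for some divisor $E$. Fix a real point $P_0$. By F2,

$$E=(\deg E)P_0+2E'+\operatorname{div}\psi.$$

Put $\psi^*(P):=\overline{\psi(\bar P)}$ and replace $\omega$ by $\omega/(\psi\psi^*)$. The signs are unchanged, since $\psi\psi^*=|\psi|^2$ on $C_{\mathbf R}$. Now

$$\operatorname{div}\omega+Z=2D,\qquad D:=(\deg E)P_0+E'+\bar{E'}. \tag{7}$$

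Thus $\deg D=g-1+m$, and $\dim L(D)\ge m$ by F1. For $u\in L(D)$, the differential $u^2\omega$ has at most simple poles, all of them in $Z$.

*Step 3: Two sums of squares.* For small $y>0$, the equation $\eta=y$ has $d$ simple real solutions $P_i(y)$, close to $Z_x$. For small $x>0$, the equation $\xi=x$ has $e$ simple real solutions $R_j(x)$, close to $Z_y$. Choose $\delta>0$ so that the following hold whenever $0<x,y<\delta$.

(i) The points $P_i(y)$ and $R_j(x)$ are distinct and avoid the supports of $Z$ and $D$.

(ii) The function $\eta\,\omega/d\eta$ is positive at each $P_i(y)$, and $\xi\,\omega/d\xi$ is negative at each $R_j(x)$.

(iii) The function $1-xs$ is positive at each $P_i(y)$ and on $Q$. The function $1-yt$ is positive at each $R_j(x)$ and on $Q$.

(iv) $\prod_i\bigl(1-x\,s(P_i(y))\bigr)=f(x,y)/f(0,y)$ and $\prod_j\bigl(1-y\,t(R_j(x))\bigr)=f(x,y)/f(x,0)$.

Condition (ii) follows from (6), with $\tau=\eta$ on $Z_x$ and $\tau=\xi$ on $Z_y$. Condition (iii) holds because $s$ is finite on $Z_x\cup Q$ and $t$ is finite on $Z_y\cup Q$. Condition (iv) follows from the description of the fibres in Section 3.

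For such $x,y$ and for $u\in L(D)$, consider

$$\Theta:=\frac{u^2\omega}{(1-xs)(1-yt)}=\frac{\xi\,\eta\,u^2\omega}{(\xi-x)(\eta-y)}.$$

The factors $\eta/(\eta-y)$ and $\xi/(\xi-x)$ cancel the poles at $Z_x$ and $Z_y$. So $\Theta$ has at most simple poles, at the $P_i(y)$, at the $R_j(x)$ and on $Q$.

The residue at $P_i(y)$ is the value there of $u^2(\eta\,\omega/d\eta)/(1-xs)$, and the residue at $R_j(x)$ is analogous. At $q\in Q$, let $n$ be the coefficient of $q$ in $D$. Then $k=2n-1$ in (6), and $u=u_q\tau^{-n}+\cdots$ with $u_q$ real. The residue is $c\,u_q^2/\ell_q(x,y)$, where

$$\ell_q(x,y):=\bigl(1-x\,s(q)\bigr)\bigl(1-y\,t(q)\bigr).$$

The residues sum to zero. Sorting them by sign gives

$$\sum_{i=1}^{d}\frac{\alpha_{i,y}(u)^2}{1-x\,s(P_i(y))}+\sum_{q\in Q^+}\frac{\gamma_q(u)^2}{\ell_q(x,y)}
=\sum_{j=1}^{e}\frac{\beta_{j,x}(u)^2}{1-y\,t(R_j(x))}+\sum_{q\in Q^-}\frac{\gamma_q(u)^2}{\ell_q(x,y)}. \tag{8}$$

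Here $\alpha_{i,y}(u)$, $\beta_{j,x}(u)$ and $\gamma_q(u)$ are real linear functionals, namely positive multiples of $u(P_i(y))$, $u(R_j(x))$ and $u_q$. Those on the left do not depend on $x$, and those on the right do not depend on $y$. Each side has $m$ terms, and all denominators are positive.

*Step 4: Inversion.* Fix $y$, and suppose that all $m$ functionals on the left of (8) vanish at $u$. Then the right side vanishes for every $x\in(0,\delta)$. So $u$ vanishes at the infinitely many points $R_1(x)$, and $u=0$.

Since $\dim L(D)\ge m$, it follows that $\dim L(D)=m$ and that these functionals form a basis of the dual space. By symmetry, so do the functionals on the right, for each $x$.

Fix a basis of $L(D)$, and let $G(x,y)$ be the symmetric matrix of the quadratic form (8). The left side shows that

$$G(x,y)=M(y)^T\Delta(x,y)^{-1}M(y),$$

where $M(y)$ is invertible and $\Delta$ is the diagonal matrix of the denominators. Therefore

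$$\Phi(x,y):=G(x,y)^{-1}=M(y)^{-1}\Delta(x,y)M(y)^{-T} \tag{9}$$

is positive definite and affine in $x$. The right side of (8) shows in the same way that $\Phi$ is affine in $y$. Interpolation at two values of each variable now shows that $\Phi$ agrees on $(0,\delta)^2$ with a biaffine matrix, again denoted $\Phi$.

By (9) and (iv), the nonzero ratio $\det\Phi/(f\,p_+p_-)$ does not depend on $x$. By symmetry it does not depend on $y$, so it is constant. Hence $\Phi(0,0)$ is a nonsingular limit of positive definite matrices, and is positive definite. After a constant congruence, $\Phi(0,0)=I$. Then $F:=-\Phi$ satisfies (5). ∎

### 4.2. REPRESENTATIONS WITHOUT EXTRA FACTORS

For a nonsingular curve, returning arcs are exactly what makes extra factors necessary.

**THEOREM 4.** *Let $f$ have bidegree $(m,m)$ with $m\ge1$, and let $f(0,0)=1$. Suppose that $f$ defines a nonsingular, hence irreducible, curve in $\mathbf P^1\times\mathbf P^1$, and that $f(\cdot,0)$ and $f(0,\cdot)$ each have $m$ distinct complex zeros. Then*

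$$f(x,y)=\det(I+xA_1+yA_2+xyA_3)$$

*for some real symmetric $m\times m$ matrices if and only if these zeros are real and there is no returning arc.*

*Proof.* Sufficiency is Theorem 3 with $\kappa=0$.

Conversely, suppose that the matrices exist. The zeros are real by Proposition 1. In the coordinates $s=1/x$ and $t=1/y$, the arcs are the noncompact components of the nonsingular real plane curve $\det\Psi=0$, where

$$\Psi(s,t):=stI+tA_1+sA_2+A_3.$$

The gradient of $\det\Psi$ is nonzero on this curve. So the adjugate of $\Psi$ is a nonzero multiple of $vv^T$, where the unit vector $v$ spans $\ker\Psi$. The gradient is then a nonzero multiple of $(t+v^TA_2v,\ s+v^TA_1v)$. Hence

$$(\dot s,\dot t):=(s+v^TA_1v,\ -t-v^TA_2v)$$

is a continuous tangent field with no zeros.

Along this field $|t|$ decreases where $|t|$ is large, and $|s|$ increases where $|s|$ is large. So the field points away from every end in $Z_x$ and towards every end in $Z_y$. This is impossible on a returning arc. ∎

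## 5. BMI Representation of Connected Sets

### 5.1. THE CHARACTERIZATION

It remains to choose $Q$ so that the lines $p_+p_-=0$ miss the given set.

**THEOREM 5.** *For a nonempty connected set $S\subset\mathbf R^2$, the following are equivalent.*

*(a) $S$ is a BMI set.*

*(b) $S$ is a component of a BMI set.*

*(c) $S$ is a component of $\{f\neq0\}$ for some polynomial $f$ that is separately real-rooted on $S$.*

*If (c) holds with a nonconstant $f$ of bidegree $(d,e)$, then (b) holds with size at most $d+e$, and (a) with size at most $d+e+2$.*

*Proof.* Statement (a) implies (b), and (b) implies (c) by Proposition 1.

Assume (c). If $f$ is constant, then $S=\mathbf R^2$ and $F=-1$ will do. Otherwise translate so that $(0,0)\in S$, and let the open intervals $X$ and $Y$ be the projections of $S$.

Let $\phi$ be a factor of $f$ that is irreducible over $\mathbf R$, of bidegree $(d',e')$, scaled so that $\phi(0,0)=1$. It is separately real-rooted on $S$. The claim is that some biaffine matrix $F_\phi$ of size at most $d'+e'$ is negative definite on $S$ and has a determinant divisible by $\phi$.

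If $\phi$ involves only one variable, it has degree one, and $F_\phi:=-\phi$ works. Otherwise Lemma 2 shows that $\phi$ satisfies Assumption 1.

Consider a returning arc with ends in $Z_x$. If $\eta$ stayed in $Y$ along it, then $\eta$ would be finite on the arc and zero at both ends. By Lemma 2 it would have no critical point, which contradicts Rolle's theorem. So the point $q$ on this arc can be chosen with $\eta(q)\notin Y$, the value $\infty$ being allowed. In the same way, each $q\in Q^+$ can be chosen with $\xi(q)\notin X$.

With these choices, $p_+$ has no zero in $X$ and $p_-$ has no zero in $Y$. The matrix $F_\phi$ of Theorem 3 is therefore nonsingular on $S$. It is negative definite at the origin, and hence on all of the connected set $S$. Its size is at most $d'+e'$, which proves the claim.

Let $F$ be the direct sum of the $F_\phi$ over the distinct irreducible factors of $f$. Its size is at most $d+e$. It is negative definite on $S$ and singular on $\{f=0\}$, which contains $\partial S$. Thus $S$ is a component of $\mathcal S(F)$, and (b) holds.

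Finally, append the diagonal entries $\inf X-x$ and $x-\sup X$, omitting any infinite one. By the last part of Proposition 1, the new feasible set is exactly $S$. ∎

Call $f$ *minimal* for $S$ if $S$ is a component of $\{f\ne0\}$ and no factor of $f$ of lower degree has this property.

**COROLLARY 6.** *Let $f$ be minimal for $S$, of bidegree $(d,e)$. Then $S$ is a BMI set if and only if $f$ is separately real-rooted on $S$. In that case the least possible size lies between $\max\{d,e\}$ and $d+e+2$.*

*Proof.* By Theorem 5 and Proposition 1, it suffices to show that $S=\mathcal S(F)$ implies that $f$ divides $\det F$.

Let $f_0$ be the product of the distinct irreducible factors of $f$ that have infinitely many zeros on $\partial S$. Each of them divides $\det F$, because coprime polynomials have only finitely many common zeros. Also, $f_0$ vanishes at all but finitely many points of $\partial S$.

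An isolated point of $\partial S$ would have a punctured neighbourhood inside $S$. It would then belong to $S$, since horizontal sections of $S$ are intervals. So $\partial S$ has no isolated points, and $f_0$ vanishes on all of it. Hence $S$ is a component of $\{f_0\ne0\}$, and minimality makes $f$ a constant multiple of $f_0$. ∎

### 5.2. SHARPNESS OF THE SIZE BOUND

For planar LMIs the least size equals the degree [8]. For BMIs it can be almost twice the obvious lower bound $\max\{d,e\}$.

**THEOREM 7.** *For each even $d\ge2$ there is a bounded connected BMI set $S$, with a minimal polynomial of bidegree $(d,d)$, such that the least size of an $F$ having $S$ as a component of $\mathcal S(F)$ is exactly $2d-2$.*

*Proof.* Let $d=2k$, let $T$ be the Chebyshev polynomial of degree $k$, and put

$$f(x,y):=T(x)^2+T(y)^2-c,\qquad 0<c<1. \tag{10}$$

The critical values of $T^2$ lie in $\{0,1\}$, and $x^d+y^d$ has distinct linear factors. So $f$ defines a nonsingular curve in the projective plane and is irreducible.

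The polynomial $T$ maps each of $k$ disjoint open intervals bijectively onto $(-1,1)$. The real curve is therefore a $k\times k$ array of ovals. Let $a$ be a zero of $T$, and let $S$ be the inside of the oval around $(a,a)$. For $(x_0,y_0)\in S$, the equations

$$T(x)=\pm\sqrt{c-T(y_0)^2}$$

have $2k$ real solutions in all, and likewise with the variables exchanged. So $f$ is separately real-rooted on $S$.

Take $(a,a)$ as the origin in the proof of Theorem 5. The oval around it has no returning arc. Each of the other $2(k-1)$ ovals in its row and column has two. Hence $\kappa=4k-4$, and the construction has size $4k-2$.

For the lower bound, let $S$ be a component of $\mathcal S(F)$, where $F$ has size $m$. Since $\det F$ vanishes on $\partial S$, it is divisible by $f$. The line $x=a$ meets $S$ in an interval $b_-<y<b_+$.

Take $y$ slightly above $b_+$, so that $T(y)^2>c$ and $\det F(a,\cdot)$ has no zero in $(b_+,y]$. Then $f(\cdot,y)$ has $k$ distinct zeros $z_1,\dots,z_k$ in the upper half-plane. Write $F(x,y)=N+(x-a)M$, where $N=F(a,y)$ is nonsingular. There are nonzero complex vectors $v_i$ with

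$$Mv_i=\mu_iNv_i,\qquad \mu_i:=-1/(z_i-a).$$

The $\mu_i$ are distinct, so the $v_i$ are independent. Further,

$$\mu_i\,v_j^*Nv_i=v_j^*Mv_i=\bar\mu_j\,v_j^*Nv_i.$$

All the $\mu_i$ lie in the upper half-plane, so $v_j^*Nv_i=0$ for all $i,j$. The nonsingular form $N$ thus vanishes on a subspace of dimension $k$, and has at least $k$ positive eigenvalues.

Since $F(a,a)<0$, the diagonalization in Proposition 1 shows that $\det F(a,\cdot)$ has at least $k$ zeros in $(a,y)$, counted with multiplicity. They all lie at $b_+$. Likewise, $b_-$ is a zero of multiplicity at least $k$. The factor $f(a,\cdot)=T^2-c$ supplies $2k-2$ further zeros. Hence $m\ge4k-2$. ∎

## 6. Discussion

### 6.1. DISCONNECTED SETS

Theorem 5 describes every component of every planar BMI set. Different components also constrain each other. Their projections on either axis are disjoint, by Proposition 1 and its analogue for $y$, so each axis orders them.

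**PROPOSITION 8.** *The two orders on the components of $\mathcal S(F)$ are equal or opposite.*

*Proof.* A sequence whose triples are all monotone is monotone. So consider points $(x_i,y_i)$, $i=1,2,3$, in three different components, and put $c_{ij}:=(x_i-x_j)(y_i-y_j)\ne0$. For a convex combination $(x,y)=\sum\theta_i(x_i,y_i)$,

$$\sum_i\theta_iF(x_i,y_i)=F(x,y)+\Bigl(\sum_{i<j}\theta_i\theta_jc_{ij}\Bigr)F_{1,1}. \tag{11}$$

Suppose that the $c_{ij}$ do not all have the same sign. Number the points so that $c_{23}$ differs in sign from both $c_{12}$ and $c_{13}$. For $0\le\tau\le1$, take weights proportional to

$$\Bigl(\frac{-c_{23}\,\tau(1-\tau)}{c_{12}(1-\tau)+c_{13}\tau},\ \ 1-\tau,\ \ \tau\Bigr).$$

The last term of (11) then vanishes, so $F(x,y)<0$. This joins the second point to the third within $\mathcal S(F)$, a contradiction. ∎

For example, take the open axis-parallel unit squares centred at $(0,0)$, $(2,4)$ and $(4,2)$. Their union satisfies (3), with $f$ the product of the equations of their sides, but it is not a BMI set. A full description of disconnected BMI sets is not obtained here.

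### 6.2. MORE THAN TWO VARIABLES

For $x\in\mathbf R^{n_x}$ and $y\in\mathbf R^{n_y}$, read (3) as referring to all lines through $(a,b)$ on which $x$ or $y$ is constant. The condition remains necessary, but it is sufficient only in the plane.

**PROPOSITION 9.** *If $n_x,n_y\ge1$ and $n_x+n_y\ge3$, then some bounded connected set satisfies (c) of Theorem 5 but not (b).*

*Proof.* By symmetry, and by taking products with open cubes, it suffices to treat $n_x=2$, $n_y=1$. Put $h(x,y):=y^2-x_1y+x_2$ and

$$S:=\{h(x,y)>0,\ h(x,y-1)<0,\ h(x,y-2)>0,\ 4-y^2>0\}.$$

Let $f$ be the product of these four polynomials. Each is affine in $x$. On $S$, the polynomial $h(x,\cdot)$ has two real zeros $r_1<r_2$, so $f$ is separately real-rooted on $S$. The set $S$ is a polynomial image of the bounded convex set

$$y-2<r_1<y-1<r_2<y,\qquad |y|<2.$$

So it is bounded and connected, and (c) holds.

Suppose that $S$ is a component of $\{F<0\}$. Then $\det F$ vanishes on the boundary piece $r_2=y$, and hence on the whole graph $h=0$. Write points as $(x_1,x_2,y)$ and set

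$$p:=(0,-\tfrac14,-\tfrac12),\qquad p':=(-3,2,-\tfrac12),\qquad p'':=(0,-\tfrac14,1).$$

Then $h(p)=0$ and $p',p''\in S$. The vector

$$w:=2(p'-p)+(p''-p)=(-6,\tfrac92,\tfrac32)$$

is orthogonal to $\nabla h(p)=(\tfrac12,1,-1)$. So the graph contains points $p_\epsilon=p+\epsilon w+O(\epsilon^2)$.

Choose unit vectors $v_\epsilon\in\ker F(p_\epsilon)$, and let $v\in\ker F(p)$ be a limit point as $\epsilon\to0$. Dividing $v_\epsilon^T(F(p_\epsilon)-F(p))v=0$ by $\epsilon$ shows that the derivative of $v^TFv$ at $p$ in the direction $w$ is zero. But $F$ is affine on the lines $pp'$ and $pp''$. The derivative therefore equals $2v^TF(p')v+v^TF(p'')v<0$, a contradiction. ∎

### 6.3. RELATED APPROACHES

The closest earlier result is the theorem of Helton and Vinnikov [8], whose proof draws on Ball and Vinnikov [2]. Several ingredients of Theorem 3 come from work on linear determinantal representations.

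- Building the inverse matrix from products of functions on the curve goes back to Dixon [4]; see Plaumann and Vinzant [10] for the definite case.
- Positive sums over a fibre, and the halving argument that gives (7), are used in Hanselka's proof of the Helton–Vinnikov theorem [7].
- Degtyarev, Itenberg and Kharlamov [3] relate orientations of a real plane curve to the inertia of its symmetric representations.
- Kummer, Naldi and Plaumann [9] use lines as extra factors of a determinant. Their lines pass through conjugate pairs of nonreal points and are optional.

Here the lines pass through real reversals of the orientation, and Theorem 7 shows that they cannot always be avoided. Together with the two-sided identity (8), they replace the assumption of real zeros in every direction.

In freely noncommuting variables, the relation between BMIs and partial convexity is studied in [1]. That setting imposes conditions on matrix arguments of every size, whereas (3) involves only scalars. Biconvex sets in general need not be intersections of scalar biaffine inequalities; see [11]. By Theorem 5, every plane set satisfying (c) is such an intersection, namely of the inequalities $v^TF(x,y)v<0$ with $v\neq0$.

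## 7. Simple Examples

For positive integers $i,j$, consider

$$S_{i,j}:=\{0<x<1,\ \ 0<y<x^i(1-x)^j\}.$$

Its minimal polynomial is $y\,(x^i(1-x)^j-y)$, and vertical lines always pass the test.

If $i\ge3$ or $j\ge3$, the equation $x^i(1-x)^j=y$ has nonreal solutions near $0$ or $1$ for small $y>0$. If $i,j\le2$, then at each height attained in $S_{i,j}$ it has two solutions in $(0,1)$. It has a further negative solution when $i=2$, and a further solution above $1$ when $j=2$. By Corollary 6, $S_{i,j}$ is a BMI set exactly when $i,j\le2$.

For instance, the nonconvex set $S_{2,1}$ is given by

$$\begin{bmatrix}x&y&y\\ y&xy&0\\ y&0&(1-x)y\end{bmatrix}>0.$$

The determinant is $y^2\,(x^2(1-x)-y)$, with one horizontal line for each of the two returning arcs of the cubic.

Next, rescale (10) with $k=2$ to obtain

$$\{x>0,\ y>0,\ (x^2-1)^2+(y^2-1)^2<c\},\qquad 0<c<1.$$

On the line $(1+\mu,1-\mu)$, the boundary equation becomes $2\mu^4+8\mu^2=c$, which has nonreal solutions. So no LMI in $x,y$ describes this set. By Theorem 7, it is a component of the feasible set of a $6\times6$ BMI, and of no smaller one.

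Finally, the example of [6, Section 7] has local minima at $(0.0049,-2.0253)$, $(0.4436,4.0174)$ and $(1.0488,1.4179)$. These points are not monotonically ordered. By Proposition 8, no strict sublevel set of $\Lambda$ contains them in three different components.

## 8. Summary and Conclusion

A connected plane set is a BMI set exactly when it is a component of the complement of an algebraic curve that meets each horizontal and vertical line through the set only in real points. The matrices come from a residue identity, and their size is linear in the degrees of the curve. The size bound is sharp up to an additive constant when the two degrees are equal and even.

Further conditions are needed for disconnected sets and in higher dimensions. Complete criteria in those two settings remain open.
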